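\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf B-OPH: Attaining the Optimal Variance of One Permutation Hashing (OPH) with Balanced Circulant Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One Permutation Hashing (OPH) estimates the Jaccard similarity $J$ of two vectors in $\{0,1\}^D$ from the collisions among $K$ hash values, using a ``densification'' rule to fill empty bins. \citet{COPH} proved that their circulant rule, C-OPH, has smaller variance than re-randomized densification. We determine how small the variance can be. For every $K$, every multiple $D$ of $K$ and every union size $f$, we give a closed formula for the minimum variance over \emph{all} unbiased collision estimators, with additive error $O(J(1-J)/f^2)$. A densified OPH, which we call Balanced OPH (B-OPH), attains it. When $K,D/K\to\infty$ and $f/K\to\lambda\in(0,\infty)$, the minimum variance divided by that of MinHash tends to $1/2$ for $\lambda\le1$ and to $1-1/\lambda+e^{2-2\lambda}/2$ for $\lambda\ge1$. This is strictly below both C-OPH and SuperMinHash at every $\lambda$.\\

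\noindent The optimal rule is tuned to $f$, and we prove that tuning cannot be avoided. We also give a version of B-OPH that needs no tuning. It improves on SuperMinHash at every $\lambda$ in the above limit. For all large $K$ and all $D\ge K^2$, it has strictly smaller variance than C-OPH at every $f<D-D/K$.
\end{abstract}

\section{Introduction}

Large collections of binary data are commonly searched and compared through short sketches. For $\bm v,\bm w\in\{0,1\}^D$, let $a$ and $f$ be the sizes of the intersection and the union of their supports, so that the Jaccard similarity is $J=a/f$. Minwise hashing (MinHash)~\citep{Broder} records the first non-zero of a vector under each of $K$ permutations and uses the \emph{collision estimator}
\begin{equation}\label{eq:est}
\hat J=\frac1K\sum_{k=1}^K\mathbf 1\{h_k(\bm v)=h_k(\bm w)\}.
\end{equation}
This form is what allows the sketches to be used in hash tables and linear learning. Independent permutations give an unbiased estimator with variance $J(1-J)/K$. Dependent permutations can do better, and two lines of work have exploited this.

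\subsection{Densified OPH and Circulant OPH (C-OPH)}

OPH~\citep{OPH} splits the coordinates at random into $K$ bins and takes one hash value from each bin. An empty bin must obtain its value elsewhere. Rules for doing so were proposed and refined by \citet{SL14}, \citet{S17}, \citet{Mai} and \citet{Jia}. In re-randomized densification (ReDen)~\citep{ReDen}, an empty bin picks a random non-empty bin and hashes it with a fresh permutation.

C-MinHash~\citep{CMH} replaces independent permutations by circulant shifts of a single one. \citet{Kang} recently obtained explicit asymptotics for its variance. C-OPH~\citep{COPH} applies the same idea inside the bins of ReDen. Its main theorem computes the variance and states that $\Var[\hat J_{COPH}]<\Var[\hat J_{ReD}]$ when $K^2\le D$ and $f\le D-D/K$.

\subsection{SuperMinHash and Related Methods}

Fast similarity sketching~\citep{DKT} and SuperMinHash~\citep{Ertl} instead throw the non-zeros into the bins in repeated rounds. To our knowledge, SuperMinHash has the smallest proved variance for sparse data with $f$ comparable to $K$. \citet{Ertl} showed that its variance is $J(1-J)/K$ times
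\begin{equation}\label{eq:ertl}
1-\frac{\sum_{l=1}^{K-1}l^f\big((l+1)^f+(l-1)^f-2l^f\big)}{(K-1)^{f-1}K^f(f-1)}.
\end{equation}
Putting $l=K-j$ and using dominated convergence, this factor tends to $1-\tanh(\lambda/2)/\lambda$ as $K\to\infty$ with $f/K\to\lambda$. We know of no matching lower bound for any of these methods.

\subsection{Summary of Contributions}

Our main result, Theorem~\ref{thm:main}, strengthens the comparison of \citet{COPH} between two rules to an optimality theorem. Its lower bound covers every unbiased estimator of the form~\eqref{eq:est}, whether or not it uses bins. The matching upper bound comes from a densified OPH whose $K$ orders are circulant shifts of one another. The assumption $K^2\le D$ is not needed.

The optimal scheme is unbiased for all pairs of vectors, but it is tuned to one union size. Proposition~\ref{prop:two} shows that this is necessary. Theorem~\ref{thm:zig} gives an untuned scheme that still improves on C-OPH and SuperMinHash; see Table~\ref{tab}. Proposition~\ref{prop:mirror} gives a variant based on hash functions that improves on SuperMinHash for every finite $K$ and $f$.

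\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\lambda=f/K$ & $0.5$ & $1$ & $1.5$ & $2$ & $3$\\
\midrule
C-OPH (lower bound) & 0.888 & 0.729 & 0.673 & 0.668 & 0.711\\
SuperMinHash & 0.510 & 0.538 & 0.577 & 0.619 & 0.698\\
B-OPH, zigzag (untuned) & 0.503 & 0.519 & 0.551 & 0.595 & 0.684\\
B-OPH, greedy (optimal) & 0.500 & 0.500 & 0.517 & 0.568 & 0.676\\
\bottomrule
\end{tabular}
\caption{Limiting variance relative to MinHash, rounded from the formulas in Section~\ref{sec:boph}.}
\label{tab}
\end{table}

Several ingredients are borrowed. Circulant shifts come from \citet{CMH}, and sending each coordinate once to every bin comes from \citet{Ertl}. Our greedy rule is the largest-job-first rule of \citet{Graham}. The shape of the optimum, in which large terms stand alone and the others add up to a constant, parallels the variance-minimizing couplings of \citet{WW}. Reversing a scan is an instance of antithetic sampling~\citep{HM}, which Min-Max hash~\citep{Ji} applies to whole permutations.

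\section{Background: Unbiased Collision Estimators}

Throughout, $K\ge2$, the bin length $d=D/K$ is an integer, and $0<a<f<D$. We write
\[
\lambda=\frac fK,\qquad \rho=\frac fD,\qquad \theta=\frac{f-1}{D-1},\qquad q=1-\theta .
\]
Note that $\rho d=\lambda$ and $1\le\rho/\theta\le f/(f-1)\le2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We identify vectors with their supports. A \emph{scheme} is a random tuple $(h_1,\dots,h_K)$ of functions on the non-empty subsets of $[D]$, with arbitrary ranges and arbitrary dependence. It is \emph{unbiased} if $\E[\hat J]=J$ for every pair of non-empty sets. Define
\[
V^*(D,K,f,a)=\inf_{\text{unbiased schemes}}\ \ \max_{\text{pairs with the given }a,f}\ \Var[\hat J].
\]

\subsection{Variance and Redundancy}

The first lemma is a form of the completeness theorem of \citet{BM}. We include a proof because we assume only that the average~\eqref{eq:est} is unbiased.

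\begin{lemma}\label{lem:order}
In an unbiased scheme, almost surely each $h_k$ has a total order on $[D]$ such that $h_k(A)=h_k(B)$ exactly when $A$ and $B$ have the same first element.
\end{lemma}
\begin{proof}
Let $h=h_k$ with $k$ uniform, so that $P[h(A)=h(B)]=J(A,B)$. Distinct singletons collide with probability $0$. The events $h(A)=h(\{x\})$, $x\in A$, are therefore almost surely disjoint, and each has probability $1/|A|$. So there is a unique $s(A)\in A$ with $h(A)=h(\{s(A)\})$, and $h(A)=h(B)$ exactly when $s(A)=s(B)$.

For $A\subseteq B$, the event $s(A)=s(B)$ is contained in the event $s(B)\in A$. Both have probability $|A|/|B|$, so they coincide almost surely. List the coordinates as $x_0=s([D])$, $x_1=s([D]\setminus\{x_0\})$, and so on. Then $s(A)$ is the first $x_i$ in $A$.
\end{proof}

Let $U$ be a uniformly random $f$-subset of $[D]$, independent of the scheme. The \emph{redundancy} of the scheme at size $f$ is
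\[
R=\frac1K\sum_{k\ne l}P[\text{orders $k$ and $l$ have the same first element in }U].
\]
Let $S_k(x)$ be the set of coordinates preceding $x$ in order $k$. Given $x\in U$, the probability that $U$ avoids $s$ specified other coordinates is
\begin{equation}\label{eq:W}
W(s)=\frac{\binom{D-1-s}{f-1}}{\binom{D-1}{f-1}}=\prod_{i=0}^{s-1}\beta_i,\qquad \beta_i=1-\frac{f-1}{D-1-i}.
\end{equation}
We set $\beta_i=0$ for $i\ge D-f$ and use the product to define $W(s)$ for all integers $s\ge0$. The $\beta_i$ are non-increasing and $\beta_0=q$, so $W(s)\le q^s$.

\begin{lemma}\label{lem:var}
For an unbiased scheme, the average of $\Var[\hat J]$ over all pairs with the given $a,f$ is
\begin{equation}\label{eq:var}
J(1-J)\frac f{f-1}\Big(\frac{1+R}K-\frac1f\Big),
\end{equation}
and
\begin{equation}\label{eq:R}
R=\frac\rho K\,\E\sum_{x\in[D]}\sum_{k\ne l}W\big(|S_k(x)\cup S_l(x)|\big).
\end{equation}
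If a scheme is given by $K$ orders whose joint law is invariant under relabeling the coordinates, then it is unbiased and every such pair has variance~\eqref{eq:var}.
\end{lemma}
\begin{proof}
For a uniformly random pair, the union $U$ is a uniform $f$-set and the intersection $I$ is a uniform $a$-subset of $U$. Let $n_x$ be the number of orders in which $x$ is the first element of $U$. Then $\hat J=K^{-1}\sum_{x\in I}n_x$. Given $U$ and the scheme, this has mean $J$. By the variance formula for sampling without replacement, its conditional variance is
\[
\frac{a(f-a)}{f(f-1)K^2}\Big(\sum_xn_x^2-\frac{K^2}f\Big).
\]
Since $\E\sum_xn_x^2=K(1+R)$, we get~\eqref{eq:var}. Next, $x$ is first in both orders $k$ and $l$ exactly when $x\in U$ and $U$ avoids $S_k(x)\cup S_l(x)$. This gives~\eqref{eq:R}. The last claim holds because relabelings act transitively on the pairs $(I,U)$.
\end{proof}

Comparing variances thus amounts to comparing redundancies. For $f\ge K$, the value $R=0$ corresponds to sampling $K$ distinct elements of the union.

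\subsection{The Densification Strategy of C-OPH}

Assume here that $K\le d$. In C-OPH, hash $k$ scans a bin in the order $\pi_{\to k}$, the $k$-th cyclic shift of one uniform permutation $\pi$ of length $d$. It uses bin $k$ if that bin is non-empty. Otherwise it uses a uniformly random non-empty bin. As in \citet{S17}, this is the first non-empty bin on a random list. The lists are independent for different $k$ and shared by all vectors. We need the following bound on the redundancy $R_C$ of C-OPH.

\begin{lemma}\label{lem:coph}
Let $f_b$ be the number of elements of $U$ in bin $b$, and let $M$ be the number of non-empty bins. Then
\[
R_C\ge\E\bigg[\frac{(K-M)(K+M-1)}{KM^2}\sum_{b:f_b>0}\frac{d-f_b}{f_b(d-1)}\bigg]
\ge\frac{\E\big[(K-M)(K+M-1)(d-f/M)\big]}{Kf(d-1)}.
\]
\end{lemma}
\begin{proof}
Condition on the counts $f_b$. The expected number of ordered pairs $k\ne l$ that both use a given non-empty bin is
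\[
\frac{2(K-M)}M+\frac{(K-M)(K-M-1)}{M^2}=\frac{(K-M)(K+M-1)}{M^2}.
\]
The occupied positions of that bin form a uniform $n$-subset $S\subseteq\Z_d$, where $n=f_b$. The two hashes minimize $\pi$ over $A=S-k$ and $B=S-l$. Suppose the minimizer over $A\cup B$ lies in $A\triangle B$. Then it fixes the choice of one hash, while the choice of the other is still uniform on $S$. So the choices agree with probability at least
\[
\frac1n\,\E\frac{|A\triangle B|}{|A\cup B|}\ge\frac{\E|A\triangle B|}{2n^2}=\frac{d-n}{n(d-1)},
\]
where we used $k\not\equiv l\pmod d$. The second inequality of the lemma follows from $\sum_b1/f_b\ge M^2/f$.
\end{proof}

\section{B-OPH: Balanced One Permutation Hashing}\label{sec:boph}

\subsection{Approach: Densification as Load Balancing}

A non-zero near the front of its bin has probably been selected by that bin already. An empty bin should therefore borrow from positions near the back, without overusing any one position.

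Arrange the coordinates at random in a table with $K$ rows (the bins) and $d$ columns. A \emph{schedule} is a sequence $c_0,\dots,c_{D-1}$ in $\{0,\dots,d-1\}$ that contains each column $K$ times and has $c_r=r$ for $r<d$. Let $\nu_i(r)=|\{p<r:c_p=i\}|$.

\begin{algorithm}[h]
\textbf{Input:} Non-zero $\bm v\in\{0,1\}^D$; a schedule $c_0,\dots,c_{D-1}$

\textbf{Shared randomness (uniform and independent):} A bijection $\sigma:[D]\to\Z_K\times\{0,\dots,d-1\}$; for each column $i$, a bijection $\pi_i:\{0,\dots,K-1\}\to\Z_K$ with $\pi_i(0)=0$

\textbf{Output:} Hash values $h_k(\bm v)$, $k\in\Z_K$

\vspace{0.05in}
Place coordinate $x$ of $\bm v$ in cell $\sigma(x)$, and let $s_r=\pi_{c_r}(\nu_{c_r}(r))$

For each $k\in\Z_K$

\hspace{0.2in}$h_k(\bm v)\leftarrow$ the smallest $r$ such that cell $(k+s_r,\,c_r)$ holds a non-zero

End For
\caption{Balanced One Permutation Hashing (B-OPH)}\label{alg}
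\end{algorithm}

In Algorithm~\ref{alg}, each hash probes every cell exactly once, and the $K$ probe sequences are cyclic row shifts of one another. The first $d$ probes of hash $k$ scan bin $k$, so B-OPH is a densification of OPH. By Lemma~\ref{lem:var}, it is unbiased for every schedule. We study two schedules.

\begin{enumerate}
\item \textbf{Greedy.} The \emph{load} of column $i$ before step $r$ is $\sum_{p<r:\,c_p=i}q^p$. Let $c_r$ be the least loaded column among those used fewer than $K$ times, with ties going to the smallest index. For $K=9$, $d=4$ and $f=15$, the schedule begins $0,1,2,3,3,3,2,2,3$.
\item \textbf{Zigzag.} Use $0,1,\dots,d-1$, then $d-1,\dots,1,0$, and keep alternating for $K$ rounds in total. This schedule does not depend on $f$.
\end{enumerate}
We write $\hat J_G,R_G$ and $\hat J_Z,R_Z$ for the resulting estimators and redundancies.

\subsection{Theoretical Analysis}

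We first express the redundancy of a schedule. For $r<r'$ with $c_r=c_{r'}$, define the \emph{overlap}
\[
X_{r,r'}=\big|\{(p,p'):\ p<r,\ p'<r',\ p\ne p',\ c_p=c_{p'},\ s_{p'}-s_p=s_{r'}-s_r\}\big|.
\]

\begin{lemma}\label{lem:overlap}
For every schedule, $X_{r,r'}\le r$ and
\begin{equation}\label{eq:Rs}
R=2\rho\sum_{r<r':\,c_r=c_{r'}}\E\,W(r+r'-X_{r,r'}).
\end{equation}
Consider distinct $p<r$ and $p'<r'$ with $c_p=c_{p'}$. If $c_p\ne c_r$, the pair is counted in $X_{r,r'}$ with probability $1/(K-1)$, even conditionally on $\pi_{c_r}$. If $c_p=c_r$ and $K\ge4$, the probability is at most $1/(K-3)$. In all cases it is at most $4/K$.
\end{lemma}
\begin{proof}
The cell that hash $k$ probes at step $r$ is probed at step $r'$ by hash $l=k+s_r-s_{r'}\ne k$. The two sets of previously probed cells have sizes $r$ and $r'$, and their intersection has size $X_{r,r'}$. So~\eqref{eq:Rs} follows from~\eqref{eq:R}.

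The overlap involves only differences within columns. We may therefore add an independent uniform constant to each $\pi_i$, which makes it a uniform bijection. If $c_p\ne c_r$, then $s_{p'}-s_p$ is uniform on the non-zero residues and independent of $\pi_{c_r}$. If $c_p=c_r$, then given $s_{p'},s_r,s_{r'}$, the value $s_p$ is uniform on at least $K-3$ residues. The bound $4/K$ follows for $K\ge4$ and is trivial otherwise.
\end{proof}

The optimum is described by the quantities
\begin{equation}\label{eq:Phi}
m=\min\{d,\lfloor1/\theta\rfloor\},\qquad g=d-m,\qquad L=\frac1{\theta m},\qquad
\Phi=q^{2g}\Big(L-\frac1{1+q}\Big).
\end{equation}
We always have $L\ge1$ and $L\ge1/(\rho d)=K/f$. If $g>0$, then $\theta m>1-\theta$, so $L<1/q$.

The next lemma shows that the greedy rule balances the last $m$ columns perfectly and does not use any of them too often.

\begin{lemma}\label{lem:greedy}
Run the greedy rule forever, without the limit of $K$ uses per column.
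\begin{enumerate}
\item[(i)] Each of the first $g$ columns is used once. The load of each other column converges to $Lq^g$.
\item[(ii)] Before step $g+j$, each column has been used at most $N_j=2^{11}L(1+\theta j)^2$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first $g$ steps go to the first $g$ columns. Call the other $m$ columns \emph{active}. Define the \emph{gap} of an active column by $\gamma_i(j)=L-q^{-g}\cdot(\text{its load before step }g+j)$, and let $G_j=\max_i\gamma_i(j)$. We show by induction that
\[
\gamma_i(j)\ge0,\qquad \sum_i\gamma_i(j)=q^j/\theta,
\]
and that only active columns are used from step $g$ on. The two relations hold for $j=0$. If they hold for $j$, then $G_j\ge Lq^j\ge q^j$. Every active load is at most $Lq^g$, while every inactive load is at least $q^{g-1}>Lq^g$. So step $g+j$ uses an active column of largest gap, and lowers that gap by $q^j\le G_j$. This completes the induction. The gaps tend to $0$, which proves~(i).

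(ii) If $m=1$, the active column has been used $j=L\theta j$ times. Suppose $m\ge2$, so that $\theta\le1/2$. Let $Q_j=\sum_i\gamma_i(j)^2$. Then $Q_0=L/\theta$ and $Q_j\le G_jq^j/\theta$, so
\begin{equation}\label{eq:Q}
Q_{j+1}=Q_j-q^j(2G_j-q^j)\le(1-2\theta)Q_j+q^{2j}\le q^2Q_j+q^{2j}.
\end{equation}
As $q^{-2}\le4$, this gives $Q_j\le q^{2j}(L/\theta+4j)$.

Let $b=\lceil1/\theta\rceil$, so that $q^{-b}\le8$. The sequence $G_j$ is non-increasing and $G_j\ge q^j$. For $j\ge b$, the equality in~\eqref{eq:Q} therefore gives
\[
Q_{j-b}\ge\sum_{p=j-b}^{j-1}q^pG_p\ge bq^jG_j.
\]
Hence $G_j\le64q^j(L+4\theta j)$. This also holds for $j<b$, where $G_j\le L\le8Lq^j$. During the $b$ steps starting at $g+j$, a column is thus used at most $G_j/q^{j+b}\le512(L+4\theta j)$ times. Steps $g,\dots,g+j-1$ are covered by at most $1+\theta j$ such blocks, and (ii) follows.
\end{proof}

We can now state the main result.

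\begin{theorem}\label{thm:main}
Let $K\ge2$, let $D$ be a multiple of $K$, and let $0<a<f<D$. With $\Phi$ as in~\eqref{eq:Phi}, both $V^*(D,K,f,a)$ and $\Var[\hat J_G]$ equal
\begin{equation}\label{eq:main}
J(1-J)\bigg\{\frac f{f-1}\Big(\frac{1+\Phi}K-\frac1f\Big)+O\Big(\frac1{f^2}\Big)\bigg\}.
\end{equation}
More precisely, every unbiased scheme has $R\ge\Phi-O(q^gL^2/K)$, and $R_G\le\Phi+O(q^gL^2/K)$.

In particular, if $K,d\to\infty$ and $f/K\to\lambda\in(0,\infty)$, then both variances, divided by $J(1-J)/K$, tend to $1-1/\lambda+\psi_*(\lambda)$, where
\[
\psi_*(\lambda)=\begin{cases}1/\lambda-1/2,&\lambda\le1,\\ e^{2-2\lambda}/2,&\lambda\ge1.\end{cases}
\]
\end{theorem}

\begin{remark}
For $f\le K$ we have $m=d$, and~\eqref{eq:main} becomes
\[
J(1-J)\Big\{\frac{D-f}{(2D-f-1)K}+O(1/f^2)\Big\}.
\]
For $K\le f\le D/2$ we have $L\le2$ and $\Phi\ge q^{2g}/3$, while the number $N_{emp}$ of bins missed by the union satisfies $\E N_{emp}\le Kq^g$. The minimum redundancy is then $\Phi\,(1+O(1/\E N_{emp}))$. So the theorem also gives the sharp excess over sampling without replacement whenever $\E N_{emp}\to\infty$.
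\end{remark}

\begin{proof}
\emph{Lower bound.} Let $u(r)=\sqrt{W(2r)}$ and $r_k(x)=|S_k(x)|$. Since the factors $\beta_i$ in~\eqref{eq:W} are non-increasing, $W(r+r')^2\ge W(2r)W(2r')$. Hence
\[
W\big(|S_k(x)\cup S_l(x)|\big)\ge W\big(r_k(x)+r_l(x)\big)\ge u(r_k(x))\,u(r_l(x)).
\]
Put $T=Lq^g$, $y_k(x)=\min\{u(r_k(x)),T\}$ and $\varphi(z)=2T\min\{z,T\}-\min\{z,T\}^2$. For each $x$,
\[
\sum_{k\ne l}y_k(x)y_l(x)=\sum_k\varphi\big(u(r_k(x))\big)-T^2+\Big(\sum_ky_k(x)-T\Big)^2 .
\]
Each rank $0,\dots,D-1$ occurs once in each order, and $u(r)=0$ for $r\ge D$. So~\eqref{eq:R} gives
\begin{equation}\label{eq:dual}
R\ge\rho\Big(\sum_{r\ge0}\varphi(u(r))-dT^2\Big)+\lambda\,\E\Big(\sum_ky_k(x)-T\Big)^2,
\end{equation}
where $x$ is now uniform on $[D]$. The first term does not depend on the scheme.

To evaluate it, we claim that
\begin{equation}\label{eq:u}
u(r)\ge q^r-16\theta r^2q^{r-1}/D\qquad\text{for all }r\ge0.
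\end{equation}
This is clear for $r=0$. For $1\le r\le D/4$, we have $u(r)\ge\beta_{2r-1}^{\,r}$ and
\[
\beta_{2r-1}\ge q-\frac{\theta(2r-1)}{D-2r}\ge q-\frac{4\theta r}D.
\]
Then~\eqref{eq:u} follows from the tangent bound $\beta^r\ge q^r+rq^{r-1}(\beta-q)$, valid for $\beta\ge0$. For $r>D/4$, the right side of~\eqref{eq:u} is negative, because $16\theta r^2/D>\theta D\ge1$.

The function $\varphi$ is non-decreasing and $2T$-Lipschitz on $[0,\infty)$, and $\sum_rr^2q^{r-1}\le2/\theta^3$. Replacing $u(r)$ by $q^r$ in the first term of~\eqref{eq:dual} therefore increases it by at most $64\rho T/(\theta^2D)\le256T/f$. We have $q^r\ge T$ for $r<g$ and $q^r\le T$ for $r\ge g$, so
\[
\sum_{r\ge0}\varphi(q^r)-dT^2=\frac{2Tq^g}\theta-\frac{q^{2g}}{1-q^2}-mT^2=\frac\Phi\theta .
\]
Since $\rho\ge\theta$, we conclude that
\begin{equation}\label{eq:lower}
R\ge\Phi-\frac{256\,T}f+\lambda\,\E\Big(\sum_ky_k(x)-T\Big)^2 .
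\end{equation}
Finally, $T/f\le q^gL^2/K$ because $L\ge K/f$.

\medskip
\emph{Upper bound.} Every pair $r<r'$ in~\eqref{eq:Rs} has $r'\ge d$, so we may write $r'=g+j$ with $j\ge1$. Abbreviate $X=X_{r,r'}$. We split the pairs according to the bound $N_j$ of Lemma~\ref{lem:greedy}.

Suppose $N_j\ge K$. Then there are fewer than $K\le N_j^2/K$ choices of $r$, and each has $W(r+r'-X)\le q^{r'}$.

Suppose $N_j<K$. Then the limit of $K$ uses has had no effect through step $r'$, so up to that step the schedule is the one in Lemma~\ref{lem:greedy}. There are at most $N_j$ choices of $r$. At most $jN_j$ ordered pairs of distinct steps before $r'$ share a column, so $\E X\le4jN_j/K$ by Lemma~\ref{lem:overlap}. Also, since $X\le r$,
\[
W(r+r'-X)\le q^{r+r'}+q^{r+r'-X}(1-q^X)\le q^{r+r'}+q^{r'}\theta X .
\]
The sum of the terms $2q^{r+r'}$ is at most the corresponding sum over the infinite schedule of Lemma~\ref{lem:greedy}. That sum is the sum of the squared final active loads minus $\sum_{r\ge g}q^{2r}$, namely
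\[
mL^2q^{2g}-\frac{q^{2g}}{1-q^2}=\frac\Phi\theta .
\]

Adding the two cases gives
\[
R_G\le\frac\rho\theta\Phi+\frac{2\rho q^g}K\sum_{j\ge0}q^j(1+4\theta j)N_j^2=\frac\rho\theta\Phi+O(q^gL^2/K),
\]
because $\rho\le2\theta$ and $\theta\sum_jq^j(1+\theta j)^5=O(1)$. Moreover, $(\rho/\theta-1)\Phi\le2T/f\le2q^gL^2/K$.

\medskip
\emph{Conclusion.} If $g=0$, then $L=1/(\theta d)\le2/\lambda$. If $g>0$, then $L\le2$ and $q^g\le e^{-\theta g}\le e^{1-\lambda/2}$. In both cases $q^gL^2=O(1/\lambda^2)$. The error in $R$ is thus $O(K/f^2)$, and Lemma~\ref{lem:var} gives~\eqref{eq:main}. In the stated limit, $\theta\to0$, $\theta d\to\lambda$ and $\theta m\to\min\{\lambda,1\}$, so $\Phi\to\psi_*(\lambda)$.
\end{proof}

\subsection{When the Union Size Is Unknown}

The greedy schedule depends on $f$. The square term in~\eqref{eq:lower} shows that no single scheme can follow the whole optimal curve.

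\begin{proposition}\label{prop:two}
Let $0<\lambda_1<\lambda_2$ with $\lambda_2>1$. There is no sequence of unbiased schemes with $K,d\to\infty$ whose redundancy at size $\lfloor\lambda_iK\rfloor$ tends to $\psi_*(\lambda_i)$ for both $i=1,2$.
\end{proposition}
\begin{proof}
Suppose there is one. Let $u_i$, $T_i$ and $Y_i=\sum_ky_k(x)$ be the quantities in~\eqref{eq:lower} at size $\lfloor\lambda_iK\rfloor$. Then $\E(Y_i-T_i)^2\to0$. Here $T_i$ tends to $1/\lambda_i$ if $\lambda_i\le1$, and to $e^{1-\lambda_i}$ otherwise. Also $u_i(r)=e^{-\lambda_ir/d}+o(1)$ uniformly for bounded $r/d$.

Fix a closed interval $I$ of length $|I|>0$ inside $(\max\{0,1-1/\lambda_1\},\,1-1/\lambda_2)$. There is $\delta>0$ such that, far enough along the sequence, a rank $r$ with $r/d\in I$ contributes exactly $T_2$ to $Y_2$ and at most $T_1-\delta$ to $Y_1$. Let $n$ be the number of $k$ with $r_k(x)/d\in I$. Then $\E n\to|I|$ and
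\[
\E[n\,\mathbf 1\{n\ge2\}]\le2\,\E(Y_2-T_2)^2/T_2^2\to0.
\]
Hence $P[n=1]\to|I|$.

Fix $H>1$ and consider the event $n=1$. A second rank $r_k(x)\le Hd$ would make $Y_2$ exceed $T_2$ by a positive constant, which has probability $o(1)$. Since $Y_1-T_1\to0$ in probability, the ranks above $Hd$ must then contribute at least $\delta/2$ to $Y_1$, again up to probability $o(1)$. By $u(r)\le q^r$, their expected contribution is at most $e^{-\lambda_1H}/\lambda_1+o(1)$. Markov's inequality gives $|I|\le2e^{-\lambda_1H}/(\delta\lambda_1)$, which is false for large $H$.
\end{proof}

An untuned schedule can still improve on the earlier methods. With $\eta=1-e^{-\lambda}$, define
\[
\psi_Z(\lambda)=\frac\lambda{2\sinh^2\lambda}+\frac1{e^{2\lambda}-1},\qquad
\psi_S(\lambda)=\frac2{\lambda(e^\lambda+1)},\qquad
\psi_C(\lambda)=\frac{1-\eta^2}{\eta^2}\sum_{n\ge1}\frac{e^{-\lambda}\lambda^n}{n\cdot n!}.
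\]
By~\eqref{eq:ertl} and~\eqref{eq:var}, $\psi_S$ is the limiting redundancy of SuperMinHash.

\begin{theorem}\label{thm:zig}
Assume $K^2\le D$.
\begin{enumerate}
\item[(i)] If $K\to\infty$ and $f/K\to\lambda\in(0,\infty)$, then
\[
\lim R_Z=\psi_Z(\lambda)<\psi_S(\lambda)<\psi_C(\lambda)\le\liminf R_C.
\]
\item[(ii)] There is an absolute constant $K_0$ such that $\Var[\hat J_Z]<\Var[\hat J_{COPH}]$ for all $K\ge K_0$ and all $0<a<f<D-d$.
\end{enumerate}
\end{theorem}

\begin{remark}
As $\lambda\to\infty$, $\psi_Z\sim2\lambda e^{-2\lambda}$, whereas $\psi_S\sim2e^{-\lambda}/\lambda$. The zigzag schedule therefore has the optimal exponential rate, which is twice that of SuperMinHash. For $f\ge D-d$, inequality~\eqref{eq:large} below gives $R_Z=0$, the least possible value.
\end{remark}

\begin{proof}
We may assume $K\ge4$. Let $r_{i,j}\in[jd,(j+1)d)$ be the step at which round $j$ uses column $i$. The pairs in~\eqref{eq:Rs} are $(r,r')=(r_{i,j},r_{i,j'})$ with $j<j'$.

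\medskip
(i) Fix $j<j'$. By Lemma~\ref{lem:overlap}, $\theta\,\E X_{r,r'}\le4\theta d(j'+1)^2/K\to0$. By~\eqref{eq:W}, $W(s)=e^{-\theta s}+o(1)$ uniformly for bounded $s/d$. The sum over columns is therefore asymptotically a Riemann sum. All terms with a given $j'$ add up to at most $2\rho d\,j'q^{j'd}$, so dominated convergence applies.

Put $t_j(z)=j+z$ for even $j$ and $t_j(z)=j+1-z$ for odd $j$. Then $\sum_je^{-\lambda t_j(z)}=\cosh(\lambda(1-z))/\sinh\lambda$, and
\[
R_Z\to\lambda\int_0^1\sum_{j\ne j'}e^{-\lambda(t_j(z)+t_{j'}(z))}\,dz
=\lambda\int_0^1\frac{\cosh^2(\lambda(1-z))}{\sinh^2\lambda}\,dz-\frac12=\psi_Z(\lambda).
\]

For C-OPH, the counts in any two bins converge in law to independent Poisson variables of mean $\lambda$. So the fraction of bins with $f_b=n$ converges in probability to $e^{-\lambda}\lambda^n/n!$. Lemma~\ref{lem:coph} and Fatou's lemma give $\liminf R_C\ge\psi_C$. By the Cauchy--Schwarz inequality, the series in $\psi_C$ is at least $\eta^2/\lambda$. With $z=e^{-\lambda}$, this gives
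\[
\lambda\psi_C\ge2z-z^2>\frac{2z}{1+z}=\lambda\psi_S.
\]

Finally, $\psi_Z<\psi_S$ is equivalent to
\[
2\lambda^2e^{2\lambda}+\lambda(e^{2\lambda}-1)<2(e^{3\lambda}-e^{2\lambda}-e^\lambda+1).
\]
The coefficients of $\lambda^n/n!$ vanish on both sides for $n\le1$. For $n\ge2$ they are $n^22^{n-1}$ and $2(3^n-2^n-1)$. These agree for $n=2,3,4$ and equal $400$ and $420$ for $n=5$. From then on, the first grows by a factor less than $3$ at each step and the second by a factor greater than $3$.

\medskip
(ii) We show that $R_Z<R_C$ whenever $\lambda$ is below a small absolute constant or above a large one. This suffices. Indeed, a sequence of counterexamples with $K\to\infty$ would then have a subsequence on which $f/K$ converges in $(0,\infty)$, contradicting~(i).

\medskip
\emph{Small $\lambda$.} Let $\lambda\le1$. Fix $(r,r')=(r_{i,j},r_{i,j'})$, and put $X=X_{r,r'}$ and $Y=X-rr'/D$. The numbers $\nu_c(r)-r/d$ lie in $(-1,1)$ and sum to zero over the columns $c$. The same holds for $r'$. Hence
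\[
\mu:=\sum_c\frac{\nu_c(r)(\nu_c(r')-1)}{K-1}=\frac{rr'}D-\frac{r(1-r'/D)}{K-1}+O(d/K).
\]
Write $X=\sum_cX_c$, where $X_c$ counts the pairs in column $c$. By Lemma~\ref{lem:overlap}, for $c\ne i$ the mean of $X_c$ given $\pi_i$ is the $c$-th term of $\mu$. The mean of $X_i$ exceeds the $i$-th term by at most $2jj'/((K-1)(K-3))=O(1)$. Both $X_i$ and the $i$-th term lie in $[0,j']$.

Given $\pi_i$, the $X_c$ with $c\ne i$ are independent. Each is determined by the first $\nu_c(r')$ values of $\pi_c$, and changes by at most $2$ when two values of $\pi_c$ are exchanged. Reveal these values one at a time. The completions of any two outcomes of a step are matched by such an exchange, so the resulting martingale has increments of absolute value at most $2$. Thus $\Var[\sum_{c\ne i}X_c]\le4r'$. Using $d\ge K$ and $r<r'\le2j'd$, we obtain
\begin{equation}\label{eq:Y}
\E Y\le O(d/K),\qquad \E Y^2=O\big(j'd+j'^2d^2/K^2\big).
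\end{equation}

Let $F(s)=(1-s/D)^{f-1}$. Then $W(s)\le F(s)$ for $0\le s\le D$, and $F(r+r'-rr'/D)=F(r)F(r')$. Both $r+r'-X$ and $r+r'-rr'/D$ lie in $[r',D]$. On that interval,
\[
0\le-F'=O(\rho e^{-\lambda j'}),\qquad 0\le F''=O(\rho^2e^{-\lambda j'}).
\]
Taylor's theorem and~\eqref{eq:Y} give
\[
\E W(r+r'-X)\le F(r)F(r')+e^{-\lambda j'}\,O\Big(\frac\lambda K+\frac{\lambda^2j'}d+\frac{\lambda^2j'^2}{K^2}\Big).
\]
In~\eqref{eq:Rs}, this error is multiplied by $2\lambda j'$ and summed over $j'$. The total is $O(1/K+1/d+1/(\lambda K^2))=O(1/K)$.

Let $A_i=\sum_jF(r_{i,j})$. All the $A_i$ lie between $\sum_{j=1}^{K}F(jd)$ and $\sum_{j=0}^{K-1}F(jd)$, an interval of length $1$. Their average is at most $1/\lambda+1/d$. Also $\sum_{r<D}F(r)^2\ge D/(2f-1)$. Therefore
\begin{align*}
R_Z&\le\rho\sum_iA_i^2-\rho\sum_{r<D}F(r)^2+O(1/K)\\
&\le\lambda\Big[\Big(\frac1\lambda+\frac1d\Big)^2+\frac14\Big]-\frac f{2f-1}+O(1/K)
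=\frac1\lambda-\frac f{2f-1}+O(\lambda).
\end{align*}

For C-OPH, $M\le f\le K$ gives $(K-M)(K+M-1)\ge K(K-1)-f(f-1)\ge0$. By the Cauchy--Schwarz inequality, $\E[f/M]\le\E\sum_bf_b^2/f=1+\theta(d-1)$. Lemma~\ref{lem:coph} now yields
\[
R_C\ge q\,\frac{K(K-1)-f(f-1)}{Kf}\ge\frac1\lambda-\frac1f-O(\lambda).
\]
Since $f/(2f-1)-1/f\ge1/6$ for $f\ge2$, we get $R_C-R_Z\ge1/6-O(\lambda)$.

\medskip
\emph{Large $\lambda$.} Let $\lambda\ge1$. For $(j,j')=(0,1)$ we have $r+r'=2d-1$. The overlap is $0$, because the columns used before step $r$ are next used after step $r'$. Bounding every other term of~\eqref{eq:Rs} by $W(r')$ gives
\begin{equation}\label{eq:large}
R_Z\le2\lambda\Big(W(2d-1)+\sum_{j'\ge2}j'\,W(j'd)\Big).
\end{equation}
A given bin is empty with probability $P_0=W(d)(1-1/K)>0$. We have $W(d+s)\le W(d)q^s$ and $q^{d-1}\le e^{-\lambda/4}$. Hence $R_Z=O(\lambda e^{-\lambda/4}P_0)$.

Lemma~\ref{lem:coph} implies $R_C\ge\E[(K-M)(Md-f)]/(Kfd)$. The product $(K-M)(Md-f)$ counts the pairs consisting of an empty bin and an unoccupied cell of a non-empty bin. The expected number of pairs consisting of an empty bin and an unoccupied cell outside it is $KP_0(D-d-f)$. Given such a pair, the rest of the cell's bin is unoccupied with probability at most $(1-\rho)^{d-1}\le e^{-\lambda/2}$. So
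\[
R_C\ge(1-e^{-\lambda/2})\,P_0\,\frac{D-d-f}{\lambda D}.
\]
If $f\le D/2$, then $(D-d-f)/D\ge1/4$. If $f>D/2$, then $D\le d^2<4\lambda^2$, and $D-d-f\ge1$ gives $(D-d-f)/D\ge1/(4\lambda^2)$. In both cases $R_C=\Omega(P_0/\lambda^3)$. Thus $R_Z/R_C=O(\lambda^4e^{-\lambda/4})$, which is less than $1$ for large $\lambda$.
\end{proof}

\section{Practical Implementation}

\subsection{Time and Storage}

The zigzag hashes can be computed without probing zeros. In round $j$, the non-zero in cell $(b,i)$ offers the value $r_{i,j}$ to hash $b-\pi_i(j)$. We stop after the first round in which all hashes have a value. For a vector with $n$ non-zeros, a given hash has no value after $j$ rounds with probability at most $e^{-jn/K}$. The expected number of rounds is therefore at most
\[
1+\sum_{j\ge1}\min\{1,Ke^{-jn/K}\}\le1+\frac Kn(1+\ln K).
\]
With the permutations stored, the expected time is $O(n+K\log K)$, as in \citet{DKT}.

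The permutations $\pi_i$ have $D$ entries in total, compared with $D/K$ for the short permutation of C-OPH. If $K$ is prime, one can instead take $\pi_i=\xi_i\pi$, with one uniform bijection $\pi$ fixing $0$ and independent uniform multipliers $\xi_i\in\Z_K\setminus\{0\}$. This needs $D/K+K$ numbers. Lemma~\ref{lem:overlap} remains valid, since each $\pi_i$ has the same law as before and $\xi_i$ makes each difference in column $i$ uniform given the other columns. Hence Theorem~\ref{thm:main} and Theorem~\ref{thm:zig}(i) remain valid too.

\subsection{Using Hash Functions}

Reversed scans also help when no permutation of $[D]$ is stored. In SuperMinHash, fully random hash functions give each coordinate the times $t_j=j+U_j$, $0\le j<K$, with the $U_j$ independent and uniform on $[0,1]$. The coordinate assigns these times to the $K$ hashes by its own uniform permutation, and each hash keeps the smallest time it receives. Define the \emph{mirrored} variant by setting $U_{j+1}=1-U_j$ for every even $j\le K-2$.

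\begin{proposition}\label{prop:mirror}
The mirrored variant is unbiased. For every $K\ge2$ and $0<a<f$, its variance is strictly smaller than that of SuperMinHash.
\end{proposition}
\begin{proof}
In both schemes the coordinates are treated independently and identically, so Lemma~\ref{lem:var} applies. Let $n(t)$ be the number of times at most $t$ of a fresh coordinate, whose offsets we call $U'_j$. For $s<t$, the probability that its times in two given hashes exceed $s$ and $t$ respectively is
\[
G(s,t)=\frac{\E[(K-1-n(s))(K-n(t))]}{K(K-1)},\qquad\text{and}\qquad
R=2\lambda\sum_{j<j'}\E\big[G(t_j,t_{j'})^{f-1}\big].
\]
The term $(j,j')$ depends only on the joint law of $(U_j,U_{j'})$. So the two schemes differ only in the terms $(j,j+1)$ with $j$ even. For such a term, with $A=K-1-j\ge1$, the product in the numerator of $G$ is
\[
\big(A-\mathbf 1\{U'_j\le U_j\}\big)\big(A-\mathbf 1\{U'_{j+1}\le U_{j+1}\}\big).
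\]
In the mirrored variant, almost surely exactly one indicator equals $1$, so $K(K-1)G=A(A-1)$. In SuperMinHash, $K(K-1)\,\E G=(A-1/2)^2>A(A-1)$. Jensen's inequality $\E[G^{f-1}]\ge(\E G)^{f-1}$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined the minimum variance of unbiased Jaccard collision estimators up to an additive $O(J(1-J)/f^2)$. It is attained by a circulant densification of OPH that balances the load on the positions within the bins. When $f$ is proportional to $K$ and $K,D/K\to\infty$, it improves on C-OPH and SuperMinHash by a constant factor. Attaining the optimum requires tuning to $f$, while alternating the scan direction gives part of the gain without tuning.

\vspace{0.1in}
\noindent For $f=O(\sqrt K)$, the error term in Theorem~\ref{thm:main} is at least of the order of the variance itself, so the theorem does not identify the optimum there. We have not computed the constant $K_0$ in Theorem~\ref{thm:zig}, and we do not claim that the zigzag schedule is the best untuned one.

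\end{document}
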